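\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Rad}{\mathcal{R}}

\title{Sharp Approximation Rates for Shallow ReLU$^k$ Neural Networks on Sobolev Spaces in $L_p$ with $p<2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $\Omega$ be the unit ball of $\R^d$, $d\ge2$. We study how well shallow ReLU$^k$ networks with $n$ neurons and unrestricted parameters approximate the unit ball of $W^s(L_q(\Omega))$ in $L_p(\Omega)$ when $p,q<2$. Put $\Delta=1/q-1/p$ and $\beta=(2/p-1)/(k+1)$. For $1\le q<p<2$ and $d\Delta<s<(2d-1+\beta)\Delta$ we prove that the exact order of approximation is $n^{-(s-d\Delta)/(d-1+\beta)}$. In particular, the optimal exponent depends on the degree $k$ even for functions of low smoothness. We also find a range with $p<q<2$ in which the rate $n^{-s/d}$ holds. In all remaining cases we determine the exponent up to a factor $1+\beta/d$. The results extend to Besov spaces, including those with $q<1$.
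\end{abstract}

\section{Introduction}
Let $d\ge2$, let $k\ge0$ be an integer, and let $\Omega$ be the unit ball of $\R^d$. This paper concerns approximation on $\Omega$ from the set of shallow networks
\[
\Sigma_n^k:=\Big\{\sum_{i=1}^n a_i\sigma_k(\omega_i\cdot x+b_i):\ a_i,b_i\in\R,\ \omega_i\in\R^d\Big\},\qquad \sigma_k(t)=t^k\mathbf 1_{\{t>0\}}.
\]
No bound is placed on any parameter. Throughout, $X$ is either the Sobolev space $W^s(L_q(\Omega))$, with $s\in\mathbb N$ and $q\ge1$, or a Besov space $B^s_\varrho(L_q(\Omega))$, with $s,q>0$ and $0<\varrho\le\infty$, defined by restriction from $\R^d$. We are interested in the quantities
\[
E_n(f)_p:=\inf_{N\in\Sigma_n^k}\|f-N\|_{L_p(\Omega)},\qquad E_n(X)_p:=\sup_{\|f\|_X\le1}E_n(f)_p .
\]

We first review the known upper bounds. The rate $n^{-s/d}$ was proved for $p=q=2$ and $s\le k+(d+1)/2$ in \cite{DOP,Pet}, and the case $p=q=\infty$ was treated in \cite{Bach,YZ}. Mao, Siegel and Xu \cite{MSX} used the Radon transform to embed $W^{k+(d+1)/2}(L_2(\Omega))$ into the ReLU$^k$ variation space. They deduced the rate $n^{-s/d}$ for $q\ge2$, $p\le q$ and $s\le k+(d+1)/2$, and for all $p$ at the endpoint smoothness. They left open every case with $q<2$.

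Several recent papers address this range. For $p=q<2$, $k\ge1$ and integer $s\le k+d$, Li, Liu and Shi \cite{LLS} obtain the exponent $\frac{s(d+2k)}{2(k+d)(d+1)}$. For $1<p=q<2$ and Bessel potential smoothness $s=k+1+(d-1)/p$, He and Tian \cite{HT} obtain the exponent $1-\frac1p+\frac{k+1/p}{d}$. Building on the embeddings of Li and Wang \cite{LW}, Wang \cite{Wang} finds the sharp exponent for the critical Besov classes with $s=k+d/q$, $q<1$ and $d\ge3$, for Hilbert space errors and a fixed bound on the weights.

As for lower bounds, the VC-dimension of $\Sigma_n^k$ is $O(n\log n)$. It follows that
\begin{equation}\label{vc}
E_n(X)_p\ge c\,(n\log n)^{-s/d},\qquad n\ge2,
\end{equation}
for all the spaces $X$ above and all $p\ge1$ (see \cite[Theorem 5]{Sie} and \cite{MSX}). None of the upper bounds just listed for $p,q<2$ matches \eqref{vc}.

Our results involve the two numbers
\[
\Delta:=\frac1q-\frac1p,\qquad \beta:=\frac{2/p-1}{k+1}.
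\]
Note that $0<\beta\le1$ when $1\le p<2$. The main theorem gives the exact order in the non-linear regime $q<p<2$, from the Sobolev embedding line $s=d\Delta$ up to an explicit threshold.

\begin{theorem}\label{main}
Let $1\le p<2$ and $0<q<p$, with $p>1$ if $k=0$. If
\[
0<s-d\Delta<(d-1+\beta)\min\{\Delta,k+1\},
\]
then
\[
E_n(X)_p\eqsim n^{-\frac{s-d\Delta}{d-1+\beta}} .
\]
\end{theorem}

For $q\ge1$ the hypothesis reads $d\Delta<s<(2d-1+\beta)\Delta$. For example, in the plane the unit ball of $W^1(L_1)$ is approximated in $L_{3/2}$ at the exact order $n^{-(k+1)/(3k+4)}$. This is $n^{-1/4}$ for the Heaviside function and $n^{-2/7}$ for the ReLU. Every increase of $k$ improves the rate, although the target has only one derivative. The rates in \cite{MSX} show no such effect.

The second theorem covers all $p,q<2$. We write $\Delta_+=\max\{\Delta,0\}$.

\begin{theorem}\label{general}
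Let $1\le p<2$, $0<q<2$ and $s>d\Delta_+$, and set
\begin{align*}
\alpha_-&:=\min\Big\{\frac{s-d\Delta}{d-1+\beta},\ \frac{s-(d-1)\Delta_+}{d+\beta},\ k+1\Big\},\\
\alpha_+&:=\min\Big\{\frac{s-d\Delta}{d-1+\beta},\ \frac{s-(d-1)\Delta_+}{d},\ k+1\Big\}.
\end{align*}
Then for every $\epsilon>0$ and $n\ge2$,
\[
c\,(n\log n)^{-\alpha_+}\le E_n(X)_p\le C_\epsilon\,n^{-\alpha_-+\epsilon},
\]
and the logarithm can be omitted if $q\le p$. Moreover:
\begin{enumerate}
\item[(a)] If $p<q$ and $s<2d|\Delta|/\beta$, then $E_n(X)_p\le Cn^{-s/d}$.
\item[(b)] If the first two entries in the definition of $\alpha_-$ exceed $k+1$, then $E_n(X)_p\eqsim n^{-(k+1)}$.
\end{enumerate}
\end{theorem}

We always have $\alpha_+/\alpha_-\le1+\beta/d$. If $\Delta\ge k+1$, then $\alpha_-=\alpha_+$ for every $s$. On the diagonal $p=q$ we get $\alpha_-=\min\{s/(d+\beta),k+1\}$, which is strictly larger than the exponents of \cite{HT,LLS}. We do not prove that this value is optimal when it is less than $k+1$. Table \ref{table} collects the cases in which our bounds match.

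\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
indices & smoothness & order of $E_n(X)_p$\\ \hline
$1\le q<p<2$ & $d\Delta<s<(2d-1+\beta)\Delta$ & $n^{-(s-d\Delta)/(d-1+\beta)}$\\ \hline
$1\le p<q<2$ & $0<s<2d|\Delta|/\beta$ & $n^{-s/d}$, up to logarithms\\ \hline
$1\le p,q<2$ & $s>(k+1)(d+\beta)+(d-1)\Delta_+$ & $n^{-(k+1)}$\\ \hline
\end{tabular}
\caption{Sharp rates obtained in this paper for $q\ge1$.}\label{table}
\end{table}

The key step is to find the number of neurons that a narrow bump requires. Fix a non-zero function $\phi\ge0$ in $C_c^\infty(\Omega)$, let $e_1$ be the first coordinate vector, and put
\[
f_{\lambda,M}(x):=\sum_{m=0}^{M-1}\phi(\lambda x-3me_1).
\]

\begin{theorem}\label{bump}
Let $1\le p<2$. There are $c,\lambda_0>0$ such that if $\lambda\ge\lambda_0$, $1\le M\le\lambda/100$ and $n\le M^{1-\beta}\lambda^{d-1+\beta}$, then
\[
E_n(f_{\lambda,M})_p\ge c\,(M\lambda^{-d})^{1/p}.
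\]
\end{theorem}

Thus $\lambda^{d-1+\beta}$ neurons cannot approximate one bump of width $1/\lambda$ with small relative error. Conversely, when $(p,k)\ne(1,0)$, Theorem \ref{main} shows that $C_\epsilon\lambda^{d-1+\beta}$ neurons give relative error $\epsilon$.

Here is an informal explanation of $\beta$. A bump is an average of about $\lambda^{d-1}$ ridge functions, each concentrated on a slab of width $1/\lambda$. Replace each of them by a spline with $\Lambda$ knots. Far from the bump this leaves a residual with $L_2$-norm about $\Lambda^{-k-1}\lambda^{-d/2}$. Its height is at most about $\Lambda^{-k-1}/\lambda$, because only a fraction $1/\lambda$ of the slabs contain a given distant point. H\"older's inequality then makes its $L_p$-norm larger than that of the bump unless $\Lambda\gtrsim\lambda^\beta$. For the lower bound we must show that no other arrangement of neurons does better. For the upper bound we need a residual that is extremal for H\"older's inequality, and we obtain one by placing the slopes and the knots on lattices.

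Several ingredients come from earlier work. Discretizing a ridge representation by univariate splines goes back to \cite{DOP,Pet}, and the rate $n^{-(k+1)}$ for very smooth functions, with its optimality, is due to Siegel and Xu \cite{SX}. Our test functions are variants of the ridgelets of Cand\`es \cite{Can}. The closest work is \cite{Wang}, whose $L_2$ exponent is the minimum of the first two entries of $\alpha_+$ with $\beta=0$. That paper already approximates localized atoms, separates an angular obstruction from a direction--bias obstruction, and counts neurons in cells of the parameter space. The term $\beta$ has no counterpart there.

Section \ref{radon} contains two lemmas on the Radon transform. In Section \ref{lower} we prove Theorem \ref{bump} and the lower bounds in Theorems \ref{main} and \ref{general}. The upper bounds are proved in Section \ref{upper}, and Section \ref{conclusion} lists what remains open.

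\section{The Radon Transform}\label{radon}
We write $r=k+1$, $x=(x_1,x')\in\R\times\R^{d-1}$, $e(t)=e^{2\pi it}$ and $\hat f(\xi)=\int f(x)e(-x\cdot\xi)\,dx$. For a function $\psi$ on $\R$ we put $\psi_t=t\psi(t\,\cdot)$. A number is dyadic if it belongs to $\{1,2,4,\dots\}$. An integer $J\ge d$ will be chosen in Section \ref{lower}, and $D:=20J$. Constants $C,c$ may depend on $J$, on the indices in the theorems and on fixed auxiliary functions. In contrast, \emph{the letter $A$ denotes positive exponents that depend only on $d$ and $k$}.

A parameter $\theta=(\tau,b)\in\R^{d-1}\times\R$ labels the hyperplane $x_1=h_\theta(x'):=b+\tau\cdot x'$. In these coordinates the Radon transform and the Fourier slice theorem take the form
\begin{equation}\label{slice}
\Rad v(\theta):=\int v(h_\theta(x'),x')\,dx',\qquad \int\Rad v(\tau,b)e(-tb)\,db=\hat v(t,-t\tau).
\end{equation}
Since $\sigma_k(-t)=(-1)^k(t^k-\sigma_k(t))$ for $t\neq0$, every $N\in\Sigma_n^k$ agrees almost everywhere with a sum of three terms. The first is a polynomial of degree at most $k$, the second is a network depending only on $x'$, and the third is
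\[
\frac1{k!}\sum_i a_i\,\sigma_k(x_1-h_{\theta_i}(x')),
\]
with at most $n$ distinct parameters $\theta_i$. We call $\mu=\sum_ia_i\delta_{\theta_i}$ the measure of $N$. Integration by parts in $x_1$ gives
\begin{equation}\label{duality}
\int\Rad v\,d\mu=(-1)^r\int N\,\partial_1^rv\,dx,\qquad v\in C_c^\infty(\R^d).
\end{equation}

For $H\in C^j(\R^d)$ let $\|H\|_{(j)}:=\max_{|\alpha|\le j}\sup_\theta(1+|\theta|)^j|\partial^\alpha H(\theta)|$. One checks directly that
\begin{gather*}
\partial_b\Rad u=\Rad\partial_1u,\qquad \nabla_\tau\Rad u=\Rad(x'\partial_1u),\qquad \tau\,\Rad\partial_1u=-\Rad\nabla_{x'}u,\\
b\,\Rad\partial_1u=\Rad\big(x_1\partial_1u+\nabla_{x'}\cdot(x'u)\big).
\end{gather*}
Each multiplication by a coordinate of $\theta$ uses up one factor $\partial_1$. So for $|\alpha|,|\gamma|\le J$ we have $\theta^\gamma\partial^\alpha\Rad\partial_1^Ju=\Rad\tilde u$, where $\tilde u$ arises from $u$ by a differential operator of order at most $2J$ whose coefficients are polynomials of degree at most $2J$. Hence
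\begin{equation}\label{decay}
\|\Rad\partial_1^Ju\|_{(J)}\le C\|u\|_{(2J+d)} .
\end{equation}

The first lemma provides compactly supported test functions that select a given set of slopes, up to a small error. For a kernel $K$ on $\R^d$ define
\[
\|K\|_*:=\|K\|_{L_1}+\sup_{u\ne0}\Big(\int_{\R^{d-1}}|\hat K(u,u\tau)|^2\,d\tau\Big)^{1/2}.
\]

\begin{lemma}\label{kernel}
Fix $\psi\in C_c^\infty(\R)$ with $\hat\psi(u)=O(|u|^D)$ at the origin. Let $R\ge1$ and $t\ge R^4$, and let $w$ be smooth and supported in $[-2R,2R]^{d-1}$. There is a smooth function $V_{w,t}$, linear in $w$ and supported in $\{|y|\le1/20\}$, such that, with $K_{w,t}:=t^{-r}\partial_1^rV_{w,t}$,
\begin{align}
\|\Rad V_{w,t}-w(\tau)\psi_t(b)\|_{(J)}&\le Ct^{-J-1}R^{-(D-J)}\|w\|_{C^{D-J}},\label{ka}\\
\|K_{w,t}\|_*&\le CR^{3d+1}\|w\|_{C^{d+1}}.\label{kb}
\end{align}
\end{lemma}

\begin{proof}
Define $W$ by $\hat W(\xi)=(2\pi i\xi_1)^{-J}\hat\psi(\xi_1)w(-\xi'/\xi_1)$. This function is smooth away from the origin and supported in $|\xi'|\le CR|\xi_1|$. Let $\alpha=(\alpha_1,\alpha')$ and $|\gamma|\le m\le D-J$. The vanishing and the decay of $\hat\psi$ give
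\[
|\partial^\gamma(\xi^\alpha\hat W)|\le CR^{|\alpha'|+m}\|w\|_{C^m}(1+|\xi_1|)^{-d-1}.
\]
Integrating over the support, we obtain
\begin{equation}\label{W}
|\partial^\alpha W(y)|\le CR^{d+|\alpha'|+m}\|w\|_{C^m}(1+|y|)^{-m}.
\end{equation}
Let $W^t(y)=t^{d-J}W(ty)$. By \eqref{slice}, $\Rad\partial_1^JW^t=w(\tau)\psi_t(b)$. Fix a smooth $\zeta$ supported in $\{|y|\le1/20\}$ and equal to $1$ on $\{|y|\le1/40\}$, and set $V_{w,t}:=\partial_1^J(\zeta W^t)$.

We use \eqref{W} with $m=D-J=19J$. Since $R^2\le t^{1/2}$,
\[
\|(1-\zeta)W^t\|_{(2J+d)}\le Ct^{3J+4d-m/2}R^{-m}\|w\|_{C^m}.
\]
The exponent of $t$ is at most $-J-1$, so \eqref{ka} follows from \eqref{decay}.

Next, $K_{w,t}=t^dK(t\,\cdot)$, where $K=\partial_1^{r+J}U$ and $U=\zeta(\cdot/t)W$. This dilation preserves $\|\cdot\|_*$. By \eqref{W} with $m=d+1$ we have $\|\partial^\alpha U\|_{L_1}\le CR^{2d+1+|\alpha'|}\|w\|_{C^{d+1}}$. This bounds $\|K\|_{L_1}$. As $r+J\ge d$, it also gives
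\[
|\hat K(\xi)|\le CR^{3d+1}\|w\|_{C^{d+1}}\min\{1,|\xi_1|\}^d(1+|\xi'|)^{-d}.
\]
Since $\int|\hat K(u,u\tau)|^2d\tau=|u|^{1-d}\int|\hat K(u,\xi')|^2d\xi'$, we obtain \eqref{kb}.
\end{proof}

The coefficients of a bounded network can be arbitrarily large, so small errors such as \eqref{ka} are not automatically harmless. The second lemma shows that $\mu$ is nevertheless of polynomial size as a distribution.

\begin{lemma}\label{apriori}
Let $\mu$ be the measure of $N\in\Sigma_n^k$ and let $R\ge1$. Let $H$ be smooth, and suppose that every $\theta\in\operatorname{supp}H$ satisfies $|\theta|\le R$ and labels a hyperplane meeting $\{|x|\le1/2\}$. Then
\[
\Big|\int H\,d\mu\Big|\le C(nR)^A\|H\|_{C^r}\|N\|_{L_1(\Omega)} .
\]
\end{lemma}

\begin{proof}
After a partition of unity with $O(R^d)$ terms, we may assume that $\operatorname{supp}H$ has diameter at most $1/20$. Pick a point $\bar x$ with $|\bar x|\le1/2$ on one of the hyperplanes in $\operatorname{supp}H$. Let $B\subset\R^{d-1}$ be the ball of radius $1/(25R)$ about $\bar x'$. Then
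\begin{equation}\label{height}
|h_\theta(x')-\bar x_1|\le1/10\qquad(\theta\in\operatorname{supp}H,\ x'\in B).
\end{equation}
Add the two hyperplanes $x_1=\bar x_1\pm1/5$ to the list of the $\theta_i$, with coefficient zero if they are not already present.

For an affine function $u$ of $x'$, let $|u|$ be the Euclidean norm of its coefficients. If $u\ne0$ and $\epsilon\le1/2$, the set $\{|x'|\le1:|u(x')|\le\epsilon|u|\}$ lies in a slab of width $8\epsilon$. We apply this to the differences $h_{\theta_i}-h_{\theta_j}$ with $i\neq j$, and to the non-zero arguments of the neurons that do not depend on $x_1$. There are $O(n^2)$ such functions. So for $\epsilon=c/(n^2R)$ there is a point $z'$ in the concentric half of $B$ at which all of them satisfy $|u(z')|\ge\epsilon|u|$. On the ball $B^*\subset B$ of radius $\epsilon/2$ about $z'$, each of them has constant sign and modulus at least $\epsilon|u|/2$.

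In particular, the hyperplanes are ordered over $B^*$. Relabel those from $x_1=\bar x_1-1/5$ up to $x_1=\bar x_1+1/5$ as $\theta_0,\dots,\theta_m$. By \eqref{height}, all atoms in $\operatorname{supp}H$ occur among $\theta_1,\dots,\theta_{m-1}$, and $\theta_0,\theta_m\notin\operatorname{supp}H$. The cells
\[
G_j:=\{x:\ x'\in B^*,\ h_{\theta_j}(x')<x_1<h_{\theta_{j+1}}(x')\},\qquad0\le j<m,
\]
are disjoint subsets of $\Omega$. The cell $G_j$ has height at least $\epsilon g_j/2$, where $g_j=|\theta_{j+1}-\theta_j|$. On $G_j$ the network is a polynomial $P_j$ of degree at most $k$, and $P_j-P_{j-1}=a_j(x_1-h_{\theta_j}(x'))^k/k!$.

Fix $j$ and write $y_1=x_1-h_{\theta_j}(x')$. Let $\alpha'$ denote the part of a multi-index $\alpha$ that corresponds to $\tau$. Then
\[
\frac{(x_1-h_\theta(x'))^k}{k!}=\sum_{|\alpha|\le k}\frac{(-1)^{|\alpha|}(\theta-\theta_j)^\alpha}{\alpha!\,(k-|\alpha|)!}\,y_1^{k-|\alpha|}(x')^{\alpha'},
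\]
and the monomials $y_1^{k-|\alpha|}(x')^{\alpha'}$ form a basis of the polynomials in $x$ of degree at most $k$. Hence there is a unique bilinear form $[P,T]$, on polynomials $P(x)$ and $T(\theta)$ of degree at most $k$, such that $[(x_1-h_\theta(x'))^k/k!,T]=T(\theta)$ for all $\theta$. Moreover, $[P,(\theta-\theta_j)^\alpha]$ is a fixed multiple of the coefficient of $y_1^{k-|\alpha|}(x')^{\alpha'}$ in $P$. Rescale the cylinder $\{0<y_1<\epsilon g_j/2\}\times B^*$ to unit size. The equivalence of norms on polynomials then gives
\[
|[P_j,(\theta-\theta_j)^\alpha]|\le C\epsilon^{-k-d}g_j^{|\alpha|-r}\|N\|_{L_1(G_j)}.
\]

Let $T_j$ be the Taylor polynomial of $H$ of degree $k$ at $\theta_j$, so that $T_0=T_m=0$. Summation by parts yields
\[
\int H\,d\mu=\sum_{j=1}^{m-1}[P_j-P_{j-1},T_j]=\sum_{j=0}^{m-1}[P_j,T_j-T_{j+1}].
\]
By Taylor's theorem, the coefficient of $(\theta-\theta_j)^\alpha$ in $T_j-T_{j+1}$ has modulus at most $Cg_j^{r-|\alpha|}\|H\|_{C^r}$. The powers of $g_j$ cancel, and the sum is bounded by $C\epsilon^{-k-d}\|H\|_{C^r}\|N\|_{L_1(\Omega)}$.
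\end{proof}

\section{Approximation Lower Bounds}\label{lower}
Let $p,\lambda,M$ be as in Theorem \ref{bump}, and put
\[
\Lambda:=(\lambda/M)^\beta\ge1,\qquad\Gamma:=(M\lambda^{d-2})^{1/p-1}.
\]
The hypothesis on $n$ reads $n\le\Lambda M\lambda^{d-1}$, and it implies $n\le\lambda^d$.

We examine the network near a random slab through one of the bumps. Let $\nu=(\tau_0,m)$ be uniformly distributed on $\{\tau_0\in\R^{d-1}:|\tau_0|\le1/100\}\times\{0,\dots,M-1\}$. For a function $g$ on $\R^d$ define $g^\nu(y):=g(x)$, where
\begin{equation}\label{coordinates}
y_1=\lambda(x_1-\tau_0\cdot x')-3m,\qquad y'=x'.
\end{equation}
For $R\ge1$ and a kernel $K$ supported in $\{|y|\le2\}$, set
\[
Y_\nu(g,K,R):=\int_{|z_1|\le2R,\ |z'|\le1}\Big|\int g^\nu(y)K(y-z)\,dy\Big|\,dz .
\]
The next lemma gains a factor $\Lambda^r$ for functions supported away from the bumps.

\begin{lemma}\label{average}
For every $g\in L_p(\R^d)$,
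\begin{equation}\label{near}
\mathbb E\,Y_\nu(g,K,R)\le CR\,\Lambda^r\,\Gamma\,\|K\|_*\|g\|_{L_p}.
\end{equation}
If $g$ vanishes on $\{|x'|<1/10\}$, then
\begin{equation}\label{far}
\mathbb E\,Y_\nu(g,K,R)\le CR\,\Gamma\,\|K\|_*\|g\|_{L_p}.
\end{equation}
\end{lemma}

\begin{proof}
Assume $\|K\|_*=1$. Since $dy=\lambda\,dx$,
\[
\mathbb E\,Y_\nu\le\lambda\int|g(x)|\ \mathbb P\big(|\lambda(x_1-\tau_0\cdot x')-3m|\le4R\big)\,dx.
\]
Conditioning on $\tau_0$ shows that the probability is at most $CR/M$. If $|x'|\ge1/10$, conditioning on $m$ shows that it is at most $CR/\lambda$. So $\mathbb E\,Y_\nu$ is bounded by $CR(\lambda/M)\|g\|_{L_1}$ in general, and by $CR\|g\|_{L_1}$ in the second case.

For the $L_2$ estimate, note that changing $m$ translates $z_1$ by a multiple of $3$. The corresponding translates of $[-2R,2R]$ overlap at most $CR$ times. By the Cauchy--Schwarz inequality and Plancherel's theorem,
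\begin{align*}
(\mathbb E\,Y_\nu)^2&\le\frac{CR^2\lambda}{M}\iint|\hat g(\xi)|^2\,|\hat K(-\xi_1/\lambda,-\xi'-\xi_1\tau_0)|^2\,d\tau_0\,d\xi\\
&\le\frac{CR^2}{M\lambda^{d-2}}\|g\|_{L_2}^2,
\end{align*}
because the integral of $|\hat K|^2$ in $\tau_0$ is at most $\lambda^{1-d}$. The quantity $\mathbb E\,Y_\nu$ is the $L_1$-norm of a function of $(\nu,z)$ that depends linearly on $g$. Both claims now follow from the Riesz--Thorin theorem, since $(\lambda/M)^{2/p-1}=\Lambda^r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bump}]
Write $f=f_{\lambda,M}$. Let $N\in\Sigma_n^k$ have measure $\mu=\sum a_i\delta_{\theta_i}$, and put
\[
g_0:=(N-f)\mathbf 1_\Omega,\qquad g:=g_0\mathbf 1_{\{|x'|\ge1/10\}},\qquad\mathcal E:=\|g_0\|_{L_p}.
\]
We may assume $\mathcal E\le1$, so that $\|N\|_{L_1(\Omega)}\le C$. For large $\lambda$ we have $N=g$ on $\Omega\cap\{|x'|\ge1/10\}$.

\medskip\noindent\emph{Step 1: rescaling and counting.}
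Fix $\chi_0\in C_c^\infty((-1/2,1/2))$ equal to $1$ on $[-1/3,1/3]$, and let $\chi(\theta)=\chi_0(b/\sqrt{1+|\tau|^2})$. This function has bounded derivatives and equals $1$ on the hyperplanes that meet $\{|x|\le1/3\}$. Define
\[
\mu^\nu:=\lambda^{-k}\sum_i\chi(\theta_i)\,a_i\,\delta_{(\lambda(\tau_i-\tau_0),\ \lambda b_i-3m)} .
\]
Under \eqref{coordinates}, the set $\mathcal Q=\{|y_1|\le3\lambda/100,\ |y'|\le3/10\}$ corresponds to a subset of $\{|x|\le1/3\}$. Hence \eqref{duality} gives
\begin{equation}\label{dualitynu}
\int\Rad v\,d\mu^\nu=(-1)^r\int N^\nu\,\partial_1^rv\,dy\qquad\text{for smooth $v$ supported in }\mathcal Q.
\end{equation}
The expected number of atoms of $\mu^\nu$ in $\{|\theta|\le R\}$ is at most $Cn(R/\lambda)^{d-1}(R/M)\le C\Lambda R^d$. Call $\nu$ \emph{good} if this number is at most $C_0\Lambda R^{d+1}$ for every dyadic $R$. By Markov's inequality and a union bound, we can fix $C_0\geq1$ so that $\nu$ is good with probability at least $1/2$. For good $\nu$ we shall estimate
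\[
S_\nu:=\sup\Big\{\Big|\int H\,d\mu^\nu\Big|:\ \|H\|_{(J)}\le1\Big\},
\]
which is finite because $\mu^\nu$ is a finite measure.

\medskip\noindent\emph{Step 2: reduction to a single scale.}
Let $R_0$ be a dyadic number, to be fixed later. Every $H$ with $\|H\|_{(J)}\le1$ has a pointwise convergent expansion
\begin{equation}\label{expansion}
H=\sum_{R\ge R_0\text{ dyadic}}(R_0/R)^JH_R,
\end{equation}
in which
\begin{equation}\label{Rbump}
\operatorname{supp}H_R\subset\{|\theta|\le R\},\qquad|\partial^\alpha H_R|\le C_\alpha R^{|\alpha|}\quad\text{for all }\alpha,
\end{equation}
with $C_\alpha$ independent of $R_0$. To see this, let $\varphi\in C_c^\infty(\R^d)$ have integral $1$ and vanishing moments of orders $1,\dots,J$. Let $\varphi_0$ be a smooth cutoff supported in the unit ball and equal to $1$ on the ball of radius $1/2$. Put $P_RH=\varphi_0(\cdot/R)\,\big(R^d\varphi(R\,\cdot)*H\big)$. Taylor's theorem and the decay of $H$ give $|\partial^\alpha(P_RH-P_{R/2}H)|\le C_\alpha R^{|\alpha|-J}$. Then \eqref{expansion} is the telescoping series that starts with $P_{R_0}H$.

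If $R>\lambda/100$, we apply Lemma \ref{apriori} to $\chi(\theta)H_R(\lambda(\tau-\tau_0),\lambda b-3m)$. Since $n\le\lambda^d\le CR^d$, this gives
\begin{equation}\label{largeR}
\Big|\int H_R\,d\mu^\nu\Big|\le CR^A.
\end{equation}

\medskip\noindent\emph{Step 3: the scales $R\le\lambda/100$.}
We claim that for good $\nu$ and every $H_R$ satisfying \eqref{Rbump},
\begin{equation}\label{smallR}
\Big|\int H_R\,d\mu^\nu\Big|\le\frac CR\,S_\nu+Z_\nu(R),\qquad\text{where}\quad\mathbb E\,Z_\nu(R)\le CR^A\Lambda^r\,\Gamma\,\mathcal E,
\end{equation}
and $Z_\nu(R)\ge0$ does not depend on $H_R$.

Fix $\rho\in C_c^\infty((-1,1))$ with integral $1$ and vanishing moments of orders $1,\dots,D-1$, and let $\psi=\rho_2-\rho$. Let $B'\subset\R^{d-1}$ be a ball of radius $1/20$ whose center has norm $1/5$. For $z\in\R\times B'$ and $t\ge1$ define
\[
w_z(\tau):=H_R(\tau,z_1-\tau\cdot z'),\qquad F_t(z):=\int w_z(\tau)\,\rho_t(b+\tau\cdot z'-z_1)\,d\mu^\nu(\tau,b).
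\]
The integrand is supported in $|\theta|\le2R$, and $F_t(z)=0$ for $|z_1|>2R$. Put $T_0=R^4$, and let $T_1$ be the least dyadic number with $T_1\ge4C_0\Lambda(2R)^{d+1}T_0^2$. Fix $z'\in B'$.

First, $\int F_{T_0}(z)\,dz_1=\int H_R*\rho_{T_0}\,d\mu^\nu$, where the convolution is in $b$. The moment conditions give $\|H_R-H_R*\rho_{T_0}\|_{(J)}\le CR^{2J}(R/T_0)^D\le C/R$. Therefore
\begin{equation}\label{s1}
\Big|\int H_R\,d\mu^\nu\Big|\le\int|F_{T_0}(z)|\,dz_1+\frac CR\,S_\nu .
\end{equation}

Next we use the small number of atoms. Since $\nu$ is good, $F_{T_1}(\cdot,z')$ vanishes outside a set of measure at most $2C_0\Lambda(2R)^{d+1}/T_1\le T_0^{-2}/2$. Divide $[-2R,2R]$ into intervals $I$ of length $T_0^{-2}$. Then $F_{T_1}(\cdot,z')$ vanishes on at least half of each $I$. By the Remez inequality, $\int_I|P|\le C\int_E|P|$ whenever $P$ is a polynomial of degree less than $D$ and $E\subset I$ has $|E|\ge|I|/2$. Applying this to a Taylor polynomial of $F_{T_0}(\cdot,z')$, we get
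\[
\int_I|F_{T_0}|\,dz_1\le C\int_I|F_{T_1}-F_{T_0}|\,dz_1+C|I|^{1+D}\sup|\partial_1^DF_{T_0}|.
\]
The definition of $S_\nu$ gives $|\partial_1^DF_{T_0}|\le CR^JT_0^{1+J+D}S_\nu$. We sum over $I$ and use $R^{J+1}T_0^{1+J-D}\le1/R$ to obtain
\begin{equation}\label{s2}
\int|F_{T_0}|\,dz_1\le C\sum_{T_0\le t<T_1}\int_{-2R}^{2R}|F_{2t}-F_t|\,dz_1+\frac CR\,S_\nu ,
\end{equation}
where $t$ is dyadic.

Finally we express these differences through the values of $N$ far from the bumps. We have
\[
F_{2t}(z)-F_t(z)=\int w_z(\tau)\,\psi_t(b+\tau\cdot z'-z_1)\,d\mu^\nu .
\]
Translating a function by $z$ replaces $b$ by $b+\tau\cdot z'-z_1$ in its Radon transform. For $|z_1|\le2R$ this increases $\|\cdot\|_{(J)}$ by a factor at most $CR^J$. The function $V_{w_z,t}(\cdot-z)$ is supported in $\mathcal Q\cap\{|y'|\ge1/10\}$, where $N^\nu=g^\nu$. Also $\|w_z\|_{C^j}\le C_jR^j$ for all $j$. Hence \eqref{ka} and \eqref{dualitynu} imply
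\begin{equation}\label{s3}
|F_{2t}(z)-F_t(z)|\le t^r\Big|\int g^\nu(y)K_{w_z,t}(y-z)\,dy\Big|+CR^Jt^{-J-1}S_\nu .
\end{equation}
The last term contributes at most $CS_\nu/R$ to \eqref{s2}.

It remains to remove the dependence of the kernel on $z$ and $H_R$. Fix $w_*\in C_c^\infty((-2,2)^{d-1})$ equal to $1$ on $[-1,1]^{d-1}$, and let $w^l(\tau)=w_*(\tau/R)\,e(l\cdot\tau/(4R))$ for $l\in\Z^{d-1}$. A Fourier expansion gives $w_z=\sum_lc_l(z)w^l$, where
\[
|c_l(z)|\le CR^{4d+2}(1+|l|)^{-2d-1},\qquad\|w^l\|_{C^{d+1}}\le C(1+|l|)^{d+1}.
\]
We combine \eqref{s1}--\eqref{s3} and average over $z'\in B'$. This gives the first inequality in \eqref{smallR} with
\[
Z_\nu(R):=CR^{4d+2}\sum_{T_0\le t<T_1}t^r\sum_l(1+|l|)^{-2d-1}\,Y_\nu(g,K_{w^l,t},R).
\]
The bound on $\mathbb E\,Z_\nu(R)$ follows from \eqref{far}, \eqref{kb} and $T_1\le C\Lambda R^{d+9}$. None of the powers of $R$ in this bound depends on $J$.

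\medskip\noindent\emph{Step 4: absorption.}
Choose $J\ge A+d$, where $A$ is the larger of the exponents in \eqref{largeR} and \eqref{smallR}. For good $\nu$, inserting these two estimates into \eqref{expansion} gives
\[
S_\nu\le\frac C{R_0}S_\nu+\sum_{R_0\le R\le\lambda/100}(R_0/R)^JZ_\nu(R)+CR_0^J\lambda^{-d},
\]
with $C$ independent of $R_0$. Fix $R_0\ge2C$. Since $S_\nu$ is finite, the first term can be moved to the left side. We conclude that
\begin{equation}\label{Sbound}
\mathbb E\big[S_\nu\mathbf 1_{\{\nu\text{ good}\}}\big]\le C\Lambda^r\,\Gamma\,\mathcal E+C\lambda^{-d}.
\end{equation}

\medskip\noindent\emph{Step 5: testing against a bump.}
Let $u$ be the product of $y_1^{r+J}/(r+J)!$ with a smooth cutoff that equals $1$ on $\{|y_1|\le5/4,\ |y'|\le1/10\}$ and is supported in $\{|y_1|\le3/2,\ |y'|\le1/5\}$. Put $K_0=\partial_1^{r+J}u$. Then $K_0=1$ on the first of these sets, and $\|K_0\|_*\le C$ because $r+J\geq d$. In the coordinates \eqref{coordinates}, the $j$-th bump is supported in $\{|y_1-3(j-m)|\le1.01,\ |y'|\le1/\lambda\}$. So for $|z|\le1/20$ and large $\lambda$,
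\[
\int f^\nu(y)K_0(y-z)\,dy=\lambda^{1-d}\int\phi .
\]
On the other hand, \eqref{dualitynu} and \eqref{decay} give $|\int N^\nu(y)K_0(y-z)\,dy|\le CS_\nu$. Subtracting and averaging over $z$, we find
\[
\lambda^{1-d}\le CS_\nu+CY_\nu(g_0,K_0,1).
\]
We integrate this over the good $\nu$ and use \eqref{Sbound} and \eqref{near}:
\[
\lambda^{1-d}\le C\Lambda^r\,\Gamma\,\mathcal E+C\lambda^{-d}.
\]
For large $\lambda$ it follows that $\mathcal E\ge c\lambda^{1-d}\Lambda^{-r}\Gamma^{-1}=c(M\lambda^{-d})^{1/p}$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{main} and \ref{general}]
We have $\|f_{\lambda,M}\|_X\le C\lambda^s(M\lambda^{-d})^{1/q}$. For Sobolev spaces this is immediate. For Besov spaces it is the standard bound for a sum of smooth atoms at one scale \cite{FJ}. No moment conditions are needed, since $s>d\Delta_+\ge d(1/q-1)_+$. Theorem \ref{bump} now gives
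\[
E_n(X)_p\ge c\lambda^{-s}(\lambda^d/M)^\Delta\qquad\text{if }n\le M^{1-\beta}\lambda^{d-1+\beta}.
\]
Take $M=1$ and $\lambda=Cn^{1/(d-1+\beta)}$, and then $M=\lfloor\lambda/100\rfloor$ and $\lambda=Cn^{1/d}$. We obtain
\[
E_n(X)_p\ge cn^{-\frac{s-d\Delta}{d-1+\beta}}\qquad\text{and}\qquad E_n(X)_p\ge cn^{-\frac{s-(d-1)\Delta}{d}} .
\]
For $\Delta<0$ we use \eqref{vc} in place of the second bound.

Finally, on each line parallel to $e_1$ a network is a piecewise polynomial of degree at most $k$ with at most $n+1$ pieces. The $L_1$-distance from $x_1^{k+1}$ to such polynomials on an interval $I$ is $c|I|^{k+2}$. Convexity and Fubini's theorem then give $E_n(x_1^{k+1})_p\ge cn^{-(k+1)}$, as in \cite{SX}.
\end{proof}

\section{Approximation Upper Bounds}\label{upper}
This section does not use the auxiliary functions introduced above. Fix a smooth even function $\eta$ with compact support in $\{0<|t|<1/7\}$, equal to $1$ for $1/64\le|t|\le1/8$. Fix a smooth even function $w$ supported in $[-3,3]^{d-1}$, equal to $1$ on $[-2,2]^{d-1}$. Both are real-valued. Define Schwartz functions $\Phi$ on $\R^d$ and $\Psi$ on $\R$ by
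\[
\hat\Phi(\xi)=\eta(\xi_1)\,w(-\xi'/\xi_1),\qquad\hat\Psi(t)=|t|^{d-1}\eta(t).
\]
Fourier inversion gives $\Phi(y)=\int w(\tau)\Psi(y_1-\tau\cdot y')\,d\tau$. For dyadic $\lambda$ we replace this integral by the Riemann sum
\[
\Phi_\lambda(y):=\lambda^{1-d}\sum_{a\in\Z^{d-1}}w(a/\lambda)\,\Psi(y_1-a\cdot y'/\lambda).
\]
By Poisson summation,
\[
\Phi_\lambda(y)-\Phi(y)=\sum_{z\in\Z^{d-1}\setminus\{0\}}\int\hat\Psi(t)\,e(ty_1)\,\hat w(ty'+\lambda z)\,dt .
\]
If $|y|\le7\lambda/2$, then $|ty'+\lambda z|\ge\lambda|z|/2$ on the support of $\hat\Psi$. Hence for all $\alpha$ and $P$,
\begin{equation}\label{quadrature}
|\partial^\alpha(\Phi_\lambda-\Phi)(y)|\le C_{\alpha,P}\lambda^{-P}\qquad(|y|\le7\lambda/2).
\end{equation}
For a real sequence $\mathbf c=(c_m)$ supported in $\{m\in\Z^d:|m|\le2\lambda\}$, put
\[
F_{\mathbf c}(x):=\sum_mc_m\Phi_\lambda(\lambda x-m).
\]
By \eqref{quadrature}, $|\Phi_\lambda(y)|\le C(1+|y|)^{-d-1}$ for $|y|\le3\lambda$. Therefore
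\begin{equation}\label{trivial}
\|F_{\mathbf c}\|_{L_p(\Omega)}\le C\lambda^{-d/p}\|\mathbf c\|_{\ell_p}.
\end{equation}
The loss $\lambda^{2/p-1}$ in the following estimate does not depend on the dimension.

\begin{proposition}\label{lattice}
Let $1\le p\le2$ with $pr>1$, and let $\Lambda$ be dyadic. If $\mathbf c$ has at most $M$ non-zero entries, there is a network $N$ with at most $C\Lambda\lambda^{d-1}\min\{M,\lambda\}$ neurons such that
\[
\|F_{\mathbf c}-N\|_{L_p(\Omega)}\le C\Lambda^{-r}\lambda^{2/p-1}\lambda^{-d/p}\|\mathbf c\|_{\ell_p}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the network.}
We use spline quasi-interpolation in the manner of Strang and Fix \cite{SF}. Let $B$ be the cardinal B-spline of order $r$, so that $\hat B(t)=\big((1-e(-t))/(2\pi it)\big)^r$. Let $\tilde B$ be a real combination of $r$ consecutive integer translates of the cardinal B-spline of order $d$, chosen so that $\hat B(t)\hat{\tilde B}(t)=1+O(|t|^r)$. Finding it amounts to solving a Vandermonde system. For $\kappa\ge1$ and $g\in C_c^\infty(\R)$ define
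\[
Q_\kappa g:=\sum_{i\in\Z}(g*\tilde B_\kappa)(i/\kappa)\,B(\kappa\cdot-i),
\]
and let $Q_\kappa=0$ for $\kappa<1$. For $\kappa\ge1$, Poisson summation gives
\begin{equation}\label{alias}
\widehat{Q_\kappa g}(t)=\hat B(t/\kappa)\sum_{j\in\Z}\hat{\tilde B}(t/\kappa-j)\,\hat g(t-j\kappa).
\end{equation}

Write $\Psi=\Xi^{(2d)}$ with $\Xi$ a Schwartz function. Let $(\chi_l)_{l\ge0}$ be a smooth dyadic partition of unity on $\R$, and put $\Psi^l=(\chi_l\Xi)^{(2d)}$. Then $\Psi=\sum_l\Psi^l$, the function $\Psi^l$ is supported in $|t|\le2^{l+1}$, and for every $P$,
\begin{equation}\label{pieces}
|\widehat{\Psi^l}(v)|\le C_P2^{-Pl}|v|^{2d}(1+|v|)^{-P}.
\end{equation}
Let $g_{a,l}(t)=\sum_mc_m\Psi^l(t-m_1+a\cdot m'/\lambda)$ and $\kappa_l=4^{-l}\Lambda$. We have
\[
F_{\mathbf c}(x)=\lambda^{1-d}\sum_{a,l}w(a/\lambda)\,g_{a,l}(\lambda x_1-a\cdot x'),
\]
and we define $N$ by replacing each $g_{a,l}$ with $Q_{\kappa_l}g_{a,l}$.

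There are $O(\lambda^{d-1})$ relevant values of $a$. For each of them, $\sum_lQ_{\kappa_l}g_{a,l}$ is a compactly supported spline of degree $k$. It has at most $CM\sum_l2^l\kappa_l\le CM\Lambda$ knots, which are simple and lie in $\Lambda^{-1}\Z$. On $\Omega$ we have $|\lambda x_1-a\cdot x'|\le C\lambda$, and this range contains at most $C\lambda\Lambda$ knots. The other knots contribute a univariate polynomial of degree at most $k$, which costs $k+1$ neurons. This proves the bound on the width.

\medskip\noindent\emph{Step 2: decomposition of the error.}
Fix $l$ and write $\kappa=\kappa_l$. Below, $v$ stands for $t-j\kappa$. Put
\[
S_a(v):=\sum_mc_m\,e\big(-v(m_1-a\cdot m'/\lambda)\big).
\]
By \eqref{alias}, the Fourier transform of $Q_\kappa g_{a,l}-g_{a,l}$ is $\sum_j\mathfrak m_j(t)S_a(v)$, where
\[
\mathfrak m_j(t)=\big(\hat B(t/\kappa)\hat{\tilde B}(t/\kappa-j)-\delta_{j0}\big)\,\widehat{\Psi^l}(v).
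\]
If $\kappa<1$, we have instead $\mathfrak m_0=-\widehat{\Psi^l}$ and $\mathfrak m_j=0$ for $j\ne0$.

The functions $\hat B$ and $\hat{\tilde B}$ vanish to orders $r$ and $d$, respectively, at the non-zero integers. So the factor in parentheses is bounded by $C|v/\kappa|^r(1+|t|/\kappa)^{-r}$, with an additional factor $\min\{1,|t|\}^d$ when $j\ne0$. Also $1+|j|\le(1+|t|/\kappa)(1+|v|)$. Combining this with \eqref{pieces}, we find
\begin{equation}\label{symbol}
|\mathfrak m_j(t)|\le C2^{-l}\Lambda^{-r}(1+|j|)^{-r}\,\frac{\min\{1,|t|\}^d\min\{1,|v|\}^d}{(1+|v|)^{d+2}} .
\end{equation}
This also holds when $\kappa<1$, because then $1\le4^{lr}\Lambda^{-r}$.

The contribution of the index $l$ to $N-F_{\mathbf c}$ is $\sum_{i,j\in\Z}T_{ij}\mathbf c$, where
\begin{align*}
T_{ij}\mathbf c(x)&:=\lambda^{1-d}\int_{j\kappa+i}^{j\kappa+i+1}\mathfrak m_j(t)\,e(t\lambda x_1)\,G_j(t,x')\,dt,\\
G_j(t,x')&:=\sum_aw(a/\lambda)\,S_a(v)\,e(-ta\cdot x').
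\end{align*}
Put $\gamma_{ij}=2^{-l}\Lambda^{-r}(1+|j|)^{-r}(1+|i|)^{-2}$. We shall use that every $\Z^{d-1}$-periodic function $U\ge0$ satisfies
\begin{equation}\label{periodic}
\int_{|x'|\le1}U(tx')\,dx'\le C\min\{1,|t|\}^{1-d}\int_{[0,1]^{d-1}}U .
\end{equation}

\medskip\noindent\emph{Step 3: the $L_1$ estimate.}
The kernel
\[
\mathcal D(y'):=\sum_aw(a/\lambda)e(-a\cdot y')=\lambda^{d-1}\sum_z\hat w(\lambda(y'+z))
\]
has $L_1$-norm at most $\|\hat w\|_{L_1}$ over a period. If $\mathbf c$ is the unit vector at $m$, then $|G_j(t,x')|=|\mathcal D(tx'-vm'/\lambda)|$. Hence \eqref{symbol}, \eqref{periodic} and the triangle inequality give, for all $\mathbf c$,
\begin{equation}\label{Lone}
\|T_{ij}\mathbf c\|_{L_1(\Omega)}\le C\gamma_{ij}\lambda^{1-d}\|\mathbf c\|_{\ell_1}.
\end{equation}

\medskip\noindent\emph{Step 4: the $L_2$ estimate.}
Write $S_a(v)=\sum_{m'}\tilde c_{m'}(v)\,e(va\cdot m'/\lambda)$, where $\tilde c_{m'}(v)=\sum_{m_1}c_me(-vm_1)$. We claim the large sieve type inequality
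\begin{equation}\label{sieve}
\sum_aw(a/\lambda)^2|S_a(v)|^2\le C\lambda^{d-1}\frac{(1+|v|)^{d-1}}{\min\{1,|v|\}^{d-1}}\sum_{m'}|\tilde c_{m'}(v)|^2 .
\end{equation}
The left side is a Hermitian form in $\tilde c(v)$. By Poisson summation, its absolute row sums are at most
\[
C\lambda^{d-1}\sum_{z\in\Z^{d-1}}\ \sum_{|m'|\le4\lambda}(1+|vm'+\lambda z|)^{-d}.
\]
Each inner sum is at most $C\min\{1,|v|\}^{1-d}$, and there are at most $C(1+|v|)^{d-1}$ points with $|z|\le8|v|$. For the other $z$ we have $|vm'+\lambda z|\ge\lambda|z|/2$, so they contribute $O(1)$ to the double sum. Schur's test proves \eqref{sieve}.

Let $\mathcal C=\R\times\{|x'|\le1\}$. We apply Plancherel's theorem in $x_1$, then \eqref{periodic} and Parseval's identity in $x'$, and then \eqref{sieve} and \eqref{symbol}. The result is
\begin{equation}\label{Ltwo}
\|T_{ij}\mathbf c\|_{L_2(\mathcal C)}^2\le C\gamma_{ij}^2\lambda^{-d}\int_i^{i+1}\sum_{m'}|\tilde c_{m'}(v)|^2\,dv=C\gamma_{ij}^2\lambda^{-d}\|\mathbf c\|_{\ell_2}^2 .
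\end{equation}

\medskip\noindent\emph{Step 5: interpolation.}
Fix $i$. The non-zero operators $T_{ij}$, $j\in\Z$, involve disjoint intervals of frequencies in $x_1$. Their ranges are therefore orthogonal in $L_2(\mathcal C)$. By \eqref{Lone} and \eqref{Ltwo}, the map
\[
(\mathbf c^j)_{j\in\Z}\longmapsto\sum_j\gamma_{ij}^{-1}T_{ij}\mathbf c^j
\]
has norm at most $C\lambda^{1-d}$ from $\ell_1$ to $L_1(\Omega)$, and at most $C\lambda^{-d/2}$ from $\ell_2$ to $L_2(\Omega)$. By the Riesz--Thorin theorem, its norm from $\ell_p$ to $L_p(\Omega)$ is at most $C\lambda^{2/p-1-d/p}$. Take $\mathbf c^j=\gamma_{ij}\mathbf c$. Since $pr>1$,
\[
\Big\|\sum_jT_{ij}\mathbf c\Big\|_{L_p(\Omega)}\le C2^{-l}(1+|i|)^{-2}\Lambda^{-r}\lambda^{2/p-1-d/p}\|\mathbf c\|_{\ell_p}.
\]
Summing over $i$ and $l$ completes the proof.
\end{proof}

We now expand $f$ in translates of $\Phi$ and distribute the neurons according to the size of the coefficients, as is customary in non-linear approximation \cite{DeV}. For real $j>0$ we write $E_j=E_{\lfloor j\rfloor}$, with $\Sigma_0^k=\{0\}$.

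\begin{proof}[Proof of the upper bounds in Theorems \ref{main} and \ref{general}]
\emph{Step 1: expansion.}
Let $\|f\|_X\le1$. Since $X$ embeds into $B^s_\infty(L_q(\Omega))$, we may assume that $f$ is defined on $\R^d$ and has bounded norm in $B^s_\infty(L_q(\R^d))$. A smooth even partition of unity in frequency splits $f$ into a low frequency term and real functions $f_{\lambda,\iota}$, where $\lambda$ is dyadic and $1\le\iota\le d$. The spectrum of $f_{\lambda,\iota}$ lies in
\[
\{\lambda/32\le|\xi|_\infty\le\lambda/8,\ |\xi_\iota|\ge|\xi|_\infty/2\},
\]
and $\|f_{\lambda,\iota}\|_{L_q}\le C\lambda^{-s}$. The low frequency term has bounded derivatives of all orders. These facts hold for all $q>0$; see \cite[Chapters 1 and 2]{Tri}.

We describe the case $\iota=1$, since the others differ by a permutation of the coordinates. The function $\hat\Phi$ is supported in $(-1/2,1/2)^d$, and $\hat\Phi(\cdot/\lambda)=1$ on the spectrum of $f_{\lambda,1}$. Put $c_m=f_{\lambda,1}(m/\lambda)$. The sampling theorem and the Plancherel--P\'olya inequality \cite{FJ,Tri} give
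\[
f_{\lambda,1}=\sum_{m\in\Z^d}c_m\Phi(\lambda\cdot-m),\qquad\|(c_m)\|_{\ell_q}\le C\lambda^{d/q}\|f_{\lambda,1}\|_{L_q}\le C\lambda^{d/q-s}.
\]
Discard the terms with $|m|>2\lambda$, and replace $\Phi$ by $\Phi_\lambda$ in the others. By \eqref{quadrature} and the decay of $\Phi$, the change and all its derivatives are $O(\lambda^{-1})$ on $\{|x|\le5/4\}$. Let $f_0$ be the sum of all these changes and of the low frequency term. Its derivatives of every order are bounded on $\{|x|\le5/4\}$, uniformly in $f$.

After multiplication by a cutoff, $f_0$ has a real Fourier series of period $4$ with rapidly decreasing coefficients. The mode with index $\xi\in\Z^d$ is a ridge function. Using a spline with $j$ neurons, it can be approximated uniformly on $\Omega$ within $C(1+|\xi|)^rj^{-r}$ times its amplitude. Taking $j=cn(1+|\xi|)^{-d-1}$ gives $E_n(f_0)_p\le Cn^{-r}$. This is sufficient in all cases.

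\medskip\noindent\emph{Step 2: blocks.}
At each scale, rank the $O(\lambda^d)$ remaining coefficients by decreasing modulus. For dyadic $M<\lambda^d$, the block $(\lambda,M)$ consists of the ranks in $[M,2M)$. The block $(\lambda,\lambda^d)$ consists of the rest. Each block $\mathbf c$ has at most $CM$ entries, all of size at most $C\lambda^{d/q-s}M^{-1/q}$. Put
\[
\varepsilon:=\lambda^{-s}(\lambda^d/M)^\Delta,\qquad n_1:=\lambda^{d-1+\beta}\min\{M,\lambda\},\qquad n_2:=\lambda^d(\lambda^d/M)^{\beta/2}.
\]
By \eqref{trivial}, $\|F_{\mathbf c}\|_{L_p(\Omega)}\le C\varepsilon$. If $pr>1$, Proposition \ref{lattice} gives the error $C\varepsilon(\lambda^\beta/\Lambda)^r$. Applied with exponent $2$, it gives the error $C\varepsilon((\lambda^d/M)^{\beta/2}/\Lambda)^r$ in $L_2(\Omega)$, and hence in $L_p(\Omega)$. Given $j$ neurons, take the largest admissible $\Lambda$, or the zero network if there is none. We obtain
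\begin{equation}\label{block}
E_j(F_{\mathbf c})_p\le C\varepsilon\min\{1,(n_*/j)^r\},\qquad j>0,
\end{equation}
whenever $n_*\ge n_2$, and also whenever $pr>1$ and $n_*\ge n_1$.

\medskip\noindent\emph{Step 3: Theorem \ref{main} and Theorem \ref{general}(a).}
For Theorem \ref{main}, set
\[
\alpha=\frac{s-d\Delta}{d-1+\beta},\qquad h=M,\qquad n_*=\lambda^{d-1+\beta}h,\qquad\gamma=\Delta-\alpha.
\]
For Theorem \ref{general}(a), set
\[
\alpha=\frac sd,\qquad h=\frac{\lambda^d}M,\qquad n_*=\lambda^dh^{\beta/2},\qquad\gamma=|\Delta|-\frac{\alpha\beta}2 .
\]
In both cases \eqref{block} holds, $\varepsilon=n_*^{-\alpha}h^{-\gamma}$, $\gamma>0$ and $0<\alpha<r$. In the second case, $\alpha<r$ follows from $q<2$. The blocks are indexed by dyadic pairs $(\lambda,h)$, and for fixed $h$ the values of $n_*$ form a geometric progression.

Choose $\vartheta>0$ with $r\vartheta<\min\{\gamma,r-\alpha\}$. Give $j=n(n_*/n)^\vartheta h^{-\vartheta}$ neurons to each block with $n_*\le n$, and none to the other blocks. The total width is $O(n)$. By \eqref{block}, the total error is at most
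\[
Cn^{-\alpha}\sum_hh^{r\vartheta-\gamma}\sum_{\lambda:\,n_*\le n}\Big(\frac{n_*}n\Big)^{r-r\vartheta-\alpha}+C\sum_hh^{-\gamma}\sum_{\lambda:\,n_*>n}n_*^{-\alpha}\le Cn^{-\alpha}.
\]

\medskip\noindent\emph{Step 4: the rest of Theorem \ref{general}.}
Suppose first that $pr>1$. Let $0<\alpha\le r$ be strictly smaller than the first two entries in the definition of $\alpha_-$. As a function of $M$, the product $\varepsilon n_1^\alpha$ is a power on $[1,\lambda]$ and on $[\lambda,\lambda^d]$. At $M=1$, $\lambda$ and $\lambda^d$ it equals, respectively,
\[
\lambda^{\alpha(d-1+\beta)-(s-d\Delta)},\qquad\lambda^{\alpha(d+\beta)-(s-(d-1)\Delta)},\qquad\lambda^{\alpha(d+\beta)-s}.
\]
All three exponents are negative, so $\varepsilon n_1^\alpha\le\lambda^{-\gamma}$ for some $\gamma>0$. Give $n\lambda^{-\gamma/(2\alpha)}$ neurons to each of the $O(1+\log\lambda)$ blocks at scale $\lambda$. The total width is $O(n)$. Since $\min\{1,x^r\}\le x^\alpha$, the error is at most
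\[
Cn^{-\alpha}\sum_\lambda(1+\log\lambda)\lambda^{-\gamma/2}\le Cn^{-\alpha}.
\]
This proves the general upper bound, and the choice $\alpha=r$ proves (b).

If $(p,k)=(1,0)$, we apply this result with an exponent $p$ slightly larger than $1$. This is possible because the conditions on $s$ and $\alpha$ that involve $p$ are strict inequalities and depend continuously on $p$.
\end{proof}

\section{Conclusion}\label{conclusion}
For $p<2$ and $(p,k)\neq(1,0)$, approximating a bump of width $1/\lambda$ in $L_p$ by a shallow ReLU$^k$ network takes on the order of $\lambda^{d-1+\beta}$ neurons, even when the weights are unrestricted. This gives the exact approximation order of Sobolev and Besov balls for $q<p<2$ in the range of Theorem \ref{main}. For all other $p,q<2$, the optimal exponent lies between $\alpha_-$ and $\alpha_+$.

The exact exponent at intermediate smoothness remains open, and this includes the diagonal $p=q$ below saturation. For $q\le p$, the gap comes from sums of about $\lambda$ bumps of width $1/\lambda$ in arbitrary position. We have shown that the worst such sum needs on the order of at least $\lambda^d$ and at most $\lambda^{d+\beta}$ neurons. We have also not determined whether a logarithmic factor appears in Theorem \ref{main} when $p=1$ and $k=0$.

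\end{document}
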